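# Lower level objectives that admit an enlarged polyhedron in bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** When the follower in a bilevel problem over a polytope minimizes a convex quadratic function, the inducible region is a finite union of polytopes, and the problem can be solved on the extreme points of an enlarged polyhedron. We ask which lower level objectives behave in this way on every constraint polytope, under the optimistic approach and with any number of upper level variables in the constraints. We give a necessary and sufficient condition for continuous objectives that are tame (for instance, semialgebraic) and convex, or only semistrictly quasiconvex, in the follower's variables. Besides quadratics, one further local form occurs. Suppose in addition that the objective is defined on the whole space, and that the follower has at least three variables and always responds uniquely. Then the condition is that the objective ranks the follower's decisions exactly as some piecewise quadratic function does; for every other such objective, some inducible region has no exact mixed-integer convex formulation. Neither tameness nor the bound three can be dropped. We also show that a continuous objective always yields an optimal extreme point of the original polytope if and only if it ranks the follower's decisions as a fixed linear function does.

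**Keywords** Bilevel programming · Extreme point · Piecewise quadratic · Mixed-integer representability

**Mathematics Subject Classification** 90C30 · 90C31 · 52A20

## 1 Introduction

In a bilevel problem a leader fixes some variables, and a follower then chooses the others by solving an optimization problem of his own. We consider the optimistic problem over polyhedra

$$
\begin{aligned}
\min_{w,x,y}\quad & f_1(w,x,y)\\
\text{s.t.}\quad & (w,x,y)\in R,\quad\text{where } y \text{ solves}\\
&\min_y\{f(x,y) : (w,x,y)\in S\}.
\end{aligned}\tag{1}
$$

The follower controls $y\in\mathbb R^n$. The leader controls $x\in\mathbb R^m$ and further variables $w\in\mathbb R^k$ that do not enter the lower level objective $f$. The set $R$ is a polyhedron and $S$ is a polytope. We write $\mathrm{IR}(S)$ for the set of points of $S$ at which $y$ is optimal for the follower. The inducible region of (1) is $R\cap\mathrm{IR}(S)$.

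A feasible linear bilevel problem has an optimal solution at an extreme point of $R\cap S$ [18]. Calvete, Galé, Dempe and Lohse [5] extended this to quasiconcave objectives when the follower's solution is unique, and showed that uniqueness cannot be omitted. For quasiconcave $f_1$ and convex quadratic $f$, they found an optimal solution at an extreme point of an enlarged polyhedron built from the Karush-Kuhn-Tucker conditions. They closed by observing that this argument breaks down for other convex followers. That leaves open whether the enlarged polyhedron ceases to exist or merely has to be built differently.

Sufficient conditions are well known. Convex quadratic and piecewise quadratic programs have piecewise polyhedral solution maps [2,14,15]. Basu et al. [1] showed that the bounded sets representable by linear bilevel, linear complementarity or mixed-integer linear constraints are the finite unions of polytopes. The closest converse we know is Sun's theorem that a closed proper convex function is piecewise linear-quadratic exactly when its subdifferential is piecewise polyhedral [16, Proposition 12.30]. That theorem concerns all linear perturbations of the objective. In (1) the objective is fixed and only the constraints vary, so only the order that $f$ induces can matter.

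Our purpose is to identify the objectives for which each of the two extreme point properties holds for all $k$ and all $S$. There are two main results.

- Theorem 4 characterizes the tame, continuous, semistrictly quasiconvex objectives that always admit an enlarged polyhedron. They include non-quadratic functions, such as the logarithm of a Cobb-Douglas function of two affine criteria, with its sign reversed.
- Theorem 5 treats tame continuous objectives on the whole space, with $n\ge3$ and unique responses. Enlarged polyhedra always exist if and only if $f$ induces the same order as a piecewise quadratic function. Allowing arbitrary convex constraints and integer variables in the reformulation does not enlarge this class.

The necessity proofs have geometric relatives. Blaschke [3] characterized ellipsoids by their flat shadow boundaries, and Rudin and Smith [17] by the linearity of best approximation. Local versions of Blaschke's theorem are given in [10,11]. These results concern one convex body or norm, whereas we deal with a parametric family of possibly nonsmooth level sets whose shadow boundaries are only piecewise flat. In economics, Chew et al. [6] characterized quadratic utility by an ordinal symmetry axiom. Kartik and Kleiner [12] proved a dichotomy, one-dimensional or affine up to a factor, for linear spaces of directionally single-crossing functions. One step in the proof of Theorem 2 is a local, smooth counterpart of that dichotomy.

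Section 2 sets out the properties under study and the instances used to test them. Section 3 deals with extreme points of the constraint region. Section 4 derives local necessary conditions without assuming convexity. Sections 5 and 6 contain the two main theorems, and Sect. 7 concludes.

## 2 Enlarged polyhedra and test instances

Throughout, $N=m+n$, the set $\Omega\subseteq\mathbb R^N$ is nonempty, open and convex, and $f:\Omega\to\mathbb R$ is continuous. We write $z=(x,y)$ and, for $d\in\mathbb R^n$, $z+d=(x,y+d)$. A function $\tilde f$ is *equivalent* to $f$ if

$$f(x,y)\le f(x,y')\iff\tilde f(x,y)\le\tilde f(x,y').$$

An *instance* is a nonempty polytope $S\subset\mathbb R^k\times\Omega$, with $k\ge0$ arbitrary. The fibres of a polytope vary continuously, so $\mathrm{IR}(S)$ is nonempty and compact. We study three properties of $f$.

- **(P1)** For every instance, $\mathrm{IR}(S)$ is a finite union of polytopes.
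- **(P2)** For every instance, $\operatorname{conv}\mathrm{IR}(S)$ is a polytope.
- **(P3)** For every instance, $\mathrm{IR}(S)$ is a countable union of convex sets.

Property (P1) says that an *enlarged polyhedron* exists, that is, a polyhedron some of whose faces have a union projecting onto $\mathrm{IR}(S)$. Indeed, if $\mathrm{IR}(S)=\bigcup_iP_i$, take $\operatorname{conv}\bigcup_i(P_i\times\{e_i\})$, where the $e_i$ are the unit vectors. The converse is immediate. After the constraints $R$ are added, a feasible problem (1) with continuous quasiconcave $f_1$ is solved at an extreme point of this polytope.

The other two properties follow from (P1). Property (P2) says that, without upper level constraints, one finite set contains an optimal solution for every linear $f_1$. Property (P3) holds whenever each $\mathrm{IR}(S)$ has an exact mixed-integer convex formulation, with any finite number of auxiliary variables.

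Call a set *observable* if it is an affine image of $\mathrm{IR}(S)\cap S_0$, where $S_0$ is a face of an instance $S$. Since $\operatorname{conv}(\mathrm{IR}(S)\cap S_0)=S_0\cap\operatorname{conv}\mathrm{IR}(S)$, each of the three properties passes to observable sets. Put

$$\Omega_d=\{z\in\Omega: z+d\in\Omega\},\qquad B_d=\{z\in\Omega_d: f(z)\le f(z+td)\text{ for all } t\in[0,1]\}.$$

For every polytope $P\subset\Omega_d$ the set $B_d\cap P$ is observable, as one sees from the face $y=w$ of the instance

$$\{(w,x,y): (x,w)\in P,\ y\in w+[0,1]d\}.\tag{2}$$

Suppose $\varphi$ is smooth and $\nabla\varphi\neq0$. We call $\{\varphi=0\}$ *flat* if $\xi^\top\nabla^2\varphi\,\xi=0$ for all its tangent vectors $\xi$. Equivalently, it lies locally in hyperplanes.

**Lemma 1** *Assume (P2) or (P3). Let $\varphi$ be smooth, with nonzero gradient, on an open subset $U$ of an affine space. If $P\cap\{\varphi\le0\}$ and $P\cap\{\varphi\ge0\}$ are observable for every polytope $P\subset U$, then $\{\varphi=0\}$ is flat.*

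*Proof* Otherwise, after a change of sign, $\xi^\top\nabla^2\varphi\,\xi>0$ for some tangent vector $\xi$ at some point. Take a small rectangle $P$ about that point, with sides parallel to $\xi$ and $\nabla\varphi$. Then $P\cap\{\varphi=0\}$ is a strictly convex arc and $P\cap\{\varphi\le0\}$ is convex. Every point of the arc is an extreme point of this set, so (P2) fails.

Moreover, $\varphi<0$ at the midpoint of any two distinct points of the arc. A convex subset of $P\cap\{\varphi\ge0\}$ therefore contains at most one point of the arc, so (P3) fails. □

The second half of this proof is the midpoint argument of Lubin et al. [13].

## 3 Extreme points of the constraint region

We first determine when no enlargement is needed. Uniqueness of the follower's solution is not assumed.

**Theorem 1** *For a continuous $f$ the following are equivalent.*

(a) *For every instance $S$ and every linear $f_1$, some extreme point of $S$ minimizes $f_1$ over $\mathrm{IR}(S)$.*

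(b) *There is $c\in\mathbb R^n$ such that $f$ is equivalent to $c^\top y$.*

(c) *Every feasible problem (1) with continuous quasiconcave $f_1$ has an optimal solution at an extreme point of $R\cap S$.*

*Proof* Under (b), optimality for the follower depends only on which constraints are active. Hence $R\cap\mathrm{IR}(S)$ is a union of faces of $R\cap S$, and (c) follows as in [5,18]. Clearly (c) implies (a).

Assume (a). Then $\operatorname{conv}\mathrm{IR}(S)$ is the convex hull of the extreme points of $S$ that lie in $\mathrm{IR}(S)$, and the same holds on each face of $S$. Apply this to (2) with $P$ a segment. If a relative interior point of $P$ lies in $B_d$, then so do both ends. As $\Omega_d$ is open and convex, $B_d$ is either empty or all of $\Omega_d$.

Let $K$ be the closed convex cone of directions along which $f$ is nondecreasing throughout $\Omega$. If $B_d\ne\emptyset$, then for $0<t\le1$ the set $B_{td}$ is nonempty and hence equals $\Omega_{td}$. Thus $d\in K$.

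By (a), one end of each segment $[z,z+d]\subset\Omega$ minimizes $f$ on it. Therefore $K\cup(-K)=\mathbb R^n$, and so $K=\{d:c^\top d\ge0\}$ for some $c$, possibly zero.

Finally, suppose $c^\top d>0$ and $f(z+d)=f(z)$. Then $f$ is constant on $[z,z+d]$, so $B_{-d}\neq\emptyset$ and $-d\in K$, a contradiction. This proves (b). □

*Remark 1* The converse result in [5, Theorem 4] assumes both uniqueness and an optimal extreme point for all polyhedra. On an open domain with $n\ge2$ these assumptions are incompatible, because some segment in the follower's space has ends of equal value. Theorem 1 is the converse obtained when uniqueness is dropped.

## 4 Bilevel problems with smooth lower level objectives

Suppose that $f$ is $C^\infty$ near $z_0$ and that $g=\nabla_yf$ does not vanish there. We say that, at $z_0$, the function $f$ is

- of *quadratic type* if, near $z_0$, $g=\lambda(z)(Qy+Ax+c)$ with $\lambda>0$ and $Q$ symmetric;
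- of *wave type* if, near $z_0$, $g=\lambda(z)\,\nu(s(z))$, where $\lambda>0$, $\nu$ is a smooth curve in $\mathbb R^n$, and $s$ is a smooth real function with nonzero gradient and flat level sets.

In the first case $f$ is locally equivalent to $\frac12y^\top Qy+(Ax+c)^\top y$. In the second, the follower's marginal rates of substitution are constant on each member of a one-parameter family of hyperplanes.

**Lemma 2** *Assume (P2) or (P3), let $f$ be $C^\infty$ on an open set, and put $h=g^\top d$ there for some $d\in\mathbb R^n$. Then $M=\{h=0,\ \nabla h\ne0\}$ is flat.*

*Proof* Let $\kappa$ be the derivative of $h$ along $d$, let $z_0\in M$, and let $\varepsilon>0$ be small.

If $\kappa(z_0)>0$, then $f$ is strictly convex along $d$ near $z_0$. There $B_{\varepsilon d}=\{h\ge0\}$ and $B_{-\varepsilon d}=\{h\le0\}$, so Lemma 1 applies.

If $\kappa$ vanishes on $M$ near $z_0$, then $d$ is tangent to $M$. A short segment parallel to $d$ then lies in $M$ or misses it. The same two identities hold, and Lemma 1 applies again.

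If $\kappa(z_0)<0$, then $f$ is strictly concave along $d$ near $z_0$. For $h_\varepsilon(z)=(f(z+\varepsilon d)-f(z))/\varepsilon$ we have, locally,

$$\{h_\varepsilon\ge0\}=B_{\varepsilon d},\qquad\{h_\varepsilon\le0\}=B_{-\varepsilon d}-\varepsilon d.$$

By Lemma 1, $\{h_\varepsilon=0\}$ is flat. Since $h_\varepsilon\to h$ in $C^2$, so is $M$ near $z_0$.

These cases cover a dense subset of $M$, and continuity does the rest. □

**Theorem 2** *Assume (P2) or (P3). Let $f$ be $C^\infty$ near $z_0$, with $g(z_0)\neq0$.*

(a) *$d^\top\nabla^2_{yy}f(z_0)\,d\ge0$ whenever $g(z_0)^\top d=0$.*

(b) *Suppose that the map $g/|g|$ has constant rank $r$ near $z_0$. Then $f$ is of wave type at $z_0$ if $r\le1$, and of quadratic type if $r\ge2$.*

*Proof* (a) Suppose that $d$ violates the inequality. Fix $x=x_0$, put $e=g(z_0)$, and work in the plane through $y_0$ spanned by $d$ and $e$. Near $y_0$ the level curves of $f$ in this plane have nonzero curvature.

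Choose $a=y_0-\alpha d$ and $b=y_0+\beta d$, with $\alpha,\beta>0$ small, so that $f(a)=f(b)$. Then $f$ is larger between $a$ and $b$, and $g(a)^\top d>0>g(b)^\top d$. Let $K$ be the cone generated by $d\pm\delta e$. For $w$ in the plane, give the follower the parallelogram $(w+K)\cap(b-K)$.

For small $\delta>0$ and $w$ close to $a$, its only possible minimizers are $w$ and $b$. Indeed, $f$ increases strictly along $K$ near $a$ and along $-K$ near $b$, and the rest of the parallelogram is close to a compact part of the open segment $(a,b)$.

Let $w$ range over a polygon $P$ near $a$. The faces $y=w$ and $y=b$ show that $P\cap\{f\le f(b)\}$ and $P\cap\{f\ge f(b)\}$ are observable. By Lemma 1 the level curve through $a$ is flat, a contradiction.

(b) We may assume $g_1\ne0$ near $z_0$. Let $V$ be the span of the functions $g_i/g_1$. It contains the constants, and each of its members has the form $g^\top d/g_1$. Lemma 2 therefore gives, for every $p\in V$ and at every point,

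$$\nabla p\neq0,\quad \xi^\top\nabla p=0\quad\Longrightarrow\quad\xi^\top\nabla^2p\,\xi=0.\tag{3}$$

If $r=0$, take for $s$ any nonconstant linear function. If $r=1$, take $s\in V$ with $\nabla s(z_0)\neq0$. All members of $V$ are then functions of $s$, whose level sets are flat by (3). In both cases $f$ is of wave type.

Now let $r\ge2$, and choose $u,v\in V$ with independent gradients. By (3) there are unique smooth vector fields $a,a'$ with

$$\nabla^2u=a\nabla u^\top+\nabla u\,a^\top,\qquad\nabla^2v=a'\nabla v^\top+\nabla v\,a'^\top.$$

Take $\xi$ orthogonal to neither gradient, and apply (3) to the combination $u+tv$ whose gradient is orthogonal to $\xi$. This gives $\xi^\top(a-a')=0$, so $a=a'$.

Given $p\in V$ and such a $\xi$, we can choose $\alpha,\beta$ so that the gradient of $p-\alpha u-\beta v$ is nonzero and orthogonal to $\xi$. Then (3) gives $\xi^\top\nabla^2p\,\xi=2(\xi^\top a)(\xi^\top\nabla p)$. Hence

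$$\nabla^2p=a\nabla p^\top+\nabla p\,a^\top\qquad(p\in V).\tag{4}$$

Put $b_{ik}=\partial_ka_i-a_ia_k$. Differentiating (4) and substituting (4) again, with subscripts on $p$ denoting derivatives, we obtain

$$p_{ijk}=b_{ik}p_j+b_{jk}p_i+2(a_ia_jp_k+a_ja_kp_i+a_ka_ip_j).$$

So the trilinear form $T(\xi,\eta,\zeta)=(\xi^\top b\zeta)(\eta^\top\nabla u)+(\eta^\top b\zeta)(\xi^\top\nabla u)$ is symmetric. Let $\xi,\eta\perp\nabla u$ and $e^\top\nabla u=1$. The identities $T(\xi,e,\eta)=T(\xi,\eta,e)$ and $T(\xi,e,e)=T(e,e,\xi)$ read

$$\xi^\top b\eta=0,\qquad \xi^\top be=2e^\top b\xi.$$

Thus $b=2\theta\nabla u^\top+\nabla u\,\theta^\top$ for some vector $\theta$. Likewise $b=2\theta'\nabla v^\top+\nabla v\,\theta'^\top$. The matrix $\tau=\theta\nabla u^\top-\theta'\nabla v^\top$ satisfies $2\tau+\tau^\top=0$, so it vanishes. Independence of the gradients gives $\theta=0$, and hence $b=0$.

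It follows that $a$ has a symmetric Jacobian, so locally $a=-\nabla\log\ell$ with $\ell>0$. Then $\nabla^2\ell=-\ell b=0$, and (4) gives $\nabla^2(\ell p)=0$ for all $p\in V$. Therefore $g=\lambda\gamma$, with $\lambda>0$ and $\gamma=Qy+Ax+c$ affine.

It remains to show that $Q$ is symmetric. The curl of $\gamma$ in $y$ is a constant bivector $\sigma$, which represents $Q-Q^\top$. Since $g$ is a gradient, $\nabla_y\lambda\wedge\gamma+\lambda\sigma=0$, and so $\gamma\wedge\sigma=0$. If $\sigma\ne0$, this confines the values of $\gamma$ to a subspace of dimension at most two, contrary to $r\ge2$. □

*Remark 2* By (a), a smooth objective that is quasiconcave in $y$, with $g\ne0$, can satisfy (P2) or (P3) only if the level sets of each $f(x,\cdot)$ are flat. So enlarging the polyhedron cannot in general replace the uniqueness assumption in [5, Theorem 3].

## 5 Bilevel problems with convex lower level problems

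From now on each $f(x,\cdot)$ is *semistrictly quasiconvex*: $f(z+d)<f(z)$ implies $f(z+td)<f(z)$ for $0<t<1$. Every convex function has this property. Together with continuity it implies that sublevel sets are convex and that local minimizers over convex sets are global.

We call $f$ *strictly quasiconvex* if $f(z+td)<\max\{f(z),f(z+d)\}$ for $d\neq0$ and $0<t<1$. This holds exactly when the follower's solution is unique in every instance, since a segment on which it fails contains a subsegment with two minimizers.

Define the descent cone

$$D(z)=\{d: z+td\in\Omega\text{ and }f(z+td)<f(z)\text{ for some }t>0\}.$$

It is an open convex cone that does not contain $0$, and the set $\{(z,d):d\in D(z)\}$ is open. Put

$$U_d=\{z:d\in D(z)\},\qquad E_d=\Omega\setminus U_d,\qquad Z=\{z:D(z)=\emptyset\}.$$

Thus $Z$ consists of the follower's unconstrained minimizers. We shall use the following observation.

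$$\text{If $U_d$ is dense in an open convex set, then $f$ is nonincreasing along $d$ on that set.}\tag{5}$$

Otherwise the set would meet $U_{-d}$, which is open and disjoint from $U_d$.

A subset of $\Omega$ is *locally polyhedral* if it meets each polytope in $\Omega$ in a finite union of polytopes. Our first result reduces (P1) to a test on lines. It requires no smoothness.

**Theorem 3** *Let $f$ be continuous and semistrictly quasiconvex in $y$. Then (P1) holds if and only if every $E_d$ is locally polyhedral.*

*Proof* For a polytope $P\subset\Omega$ and small $\varepsilon>0$ we have $E_d\cap P=B_{\varepsilon d}\cap P$. This proves necessity.

For sufficiency, let $V(S)$ be the space of those $e\in\mathbb R^n$ for which $(0,0,e)$ is parallel to $\operatorname{aff}S$. We use induction on $\dim V(S)$. If it is zero, then $\mathrm{IR}(S)=S$. Otherwise, for $0\ne e\in V(S)$, consider two supersets of $\mathrm{IR}(S)$.

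- Let $I_e$ be the set of $\zeta\in S$ that minimize $f$ on $S\cap(\zeta+\mathbb Re)$. Membership means that, for each sign, either $\pm e$ is an infeasible direction at $\zeta$ or $(x,y)\in E_{\pm e}$. The first alternative describes a union of faces of $S$. So $I_e$ is a finite union of polytopes.
- Let $J_e$ be the set of $\zeta\in S$ that are optimal when the follower must keep $e^\top y$ fixed. It is the projection of $\mathrm{IR}(S')$, where $S'$ has one more upper level variable $w'=e^\top y$. Since $V(S')=V(S)\cap e^\perp$, it is a finite union of polytopes by induction.

Let $\mathcal A\subseteq\operatorname{aff}S$ be an affine subspace parallel to $(0,0,e)$, and put $Y=\mathcal A\cap I_e\cap J_e$. Suppose that $\zeta$ is interior to $Y$ relative to $\mathcal A$. For small $|t|$, the points $\zeta+te$ lie in $I_e$, so they have the same value of $f$. They also lie in $J_e$, so each is optimal for its own value of $e^\top y$. Hence $\zeta$ is a local minimizer for the follower, and $\zeta\in\mathrm{IR}(S)$.

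Since $\mathrm{IR}(S)$ is closed, it contains those polytopes of $Y$ that have full dimension in $\mathcal A$. The rest of $\mathcal A\cap\mathrm{IR}(S)$ lies in finitely many proper affine subspaces of $\mathcal A$. Start with $\operatorname{aff}S$ and repeat this step, with a new $e$ each time, for as long as possible. We arrive at

$$\mathrm{IR}(S)=Y_0\cup\bigcup_{i=1}^q(\mathcal A_i\cap\mathrm{IR}(S)),$$

where $Y_0$ is a finite union of polytopes and each $\mathcal A_i$ is the graph of an affine map $y=a_i(w,x)$ defined on an affine subspace.

If the follower's optimal set at $(w,x)$ has more than one point, then, being convex, it is the closure of what remains when the points $a_i(w,x)$ are removed. It therefore lies in $Y_0$.

Let $\pi$ be the projection onto $(w,x)$. On $\pi(S)\setminus\pi(Y_0)$ the follower's solution is unique, hence continuous, and at each point it equals some $a_i$. Partition this set into finitely many relatively open polyhedra so that, on each of them, every $a_i$ is defined everywhere or nowhere, and any two agree everywhere or nowhere. By connectedness the solution is a single $a_i$ on each piece. The closures of these graphs are polytopes, and together with $Y_0$ they form $\mathrm{IR}(S)$. □

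To turn this test into a description of $f$ we need a finiteness assumption. We call $f$ *tame* if it is definable, together with $\Omega$, in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers semialgebraic functions and functions built from them with exponentials, logarithms, real powers, maxima and minima. We use the following facts [8,19].

- Sets described from definable sets by first-order formulas are definable, and $\dim(\operatorname{cl}X\setminus X)<\dim X$ for nonempty definable $X$.
- Given finitely many definable sets and functions, there is a finite partition into *cells* (definable connected analytic submanifolds) such that each set is a union of cells and each function is analytic on each cell of its domain. In a definable family the number of cells can be bounded uniformly.

We also use two elementary facts. A connected analytic hypersurface lies in a hyperplane as soon as an open piece of it does. A closed definable set of dimension at most $N-2$ does not disconnect a connected open subset of $\mathbb R^N$.

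A *kink* is a point of $\Omega\setminus Z$ at which $D(z)$ is not a half-space. At the other points of $\Omega\setminus Z$ we write $D(z)=\{d:G(z)^\top d<0\}$ with $|G(z)|=1$. A *crease* is a definable connected analytic hypersurface consisting of kinks. Consider the following conditions.

- **(C1)** Outside a definable set of dimension less than $N$, $f$ is of quadratic or wave type at every point of $\Omega\setminus Z$.
- **(C2)** Every crease lies in a hyperplane.
- **(C3)** $Z$ is locally polyhedral.

**Theorem 4** *Let $f$ be tame, continuous and semistrictly quasiconvex in $y$.*

(a) *Each of (P2) and (P3) implies (C1) and (C2).*

(b) *(P1) holds if and only if (C1), (C2) and (C3) hold.*

(c) *If $f$ is strictly quasiconvex and $n\ge2$, then each of (P1), (P2) and (P3) is equivalent to the conjunction of (C1) and (C2).*

*Proof* (a) Outside a definable set of dimension less than $N$, the function $f$ is analytic. The gradient $g$ cannot vanish on an open subset of $\Omega\setminus Z$, since that subset would consist of local minimizers. After removing a further definable set of dimension less than $N$, we have $g\neq0$ on $\Omega\setminus Z$ and the rank of $g/|g|$ is locally constant. Theorem 2 gives (C1).

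Let $M$ be a crease and $z\in M$. Since $D(z)$ is not a half-space, there is a rational vector $d$ with $\pm d\notin\operatorname{cl}D(z)$. As $D(z)\ne\emptyset$, every point of the fibre with value at most $f(z)$ is a limit of points with smaller value. Hence $z$ is the unique minimizer of $f$ on $\Omega\cap(z+\mathbb Rd)$.

By Baire's theorem and definability, one vector $d$ has this property at all points of an open piece of $M$. That piece contains no segment parallel to $d$, so $d$ is transversal to $M$ at one of its points. Near this point $E_d$ and $E_{-d}$ are the two closed sides of $M$. Lemma 1 gives (C2).

(b) Assume (P1). For a polytope $P\subset\Omega$ and small $\varepsilon>0$, consider the instance

$$\{(w,x,y):(x,w)\in P,\ \|y-w\|_\infty\le\varepsilon\}.$$

Its face $y=w$ shows that $Z\cap P$ is observable. So (C3) holds, and (a) gives the other two conditions.

Conversely, assume (C1)–(C3). By Theorem 3 it suffices to show that $E_d\cap P$ is a finite union of polytopes for each $d\ne0$ and each polytope $P\subset\Omega$. Closures and boundaries are taken in $\Omega$.

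*Step 1: generic directions.* Fix a cell decomposition $\mathcal D$ of $\Omega$ that is compatible with $Z$, the set of kinks and the exceptional set in (C1), and on whose cells $G$ is analytic. Call $d\ne0$ *generic* if $G^\top d$ does not vanish identically on any $(N-1)$-dimensional cell where $G$ is defined. The other directions lie in finitely many hyperplanes.

Put $\widehat E_d=\operatorname{cl}\operatorname{int}E_d$, so that $\partial\widehat E_d\subseteq E_d\cap\operatorname{cl}U_d$. Let $d$ be generic and let $M$ be an $(N-1)$-dimensional cell of $\partial\widehat E_d$. We claim that $M$ lies in a hyperplane. Some connected definable open piece $M_0$ of $M$ lies in one cell of $\mathcal D$.

If $M_0\subseteq Z$, then $M_0\subseteq\partial Z$ and (C3) proves the claim. If $M_0$ consists of kinks, (C2) proves it.

Otherwise $G$ is defined on $M_0$. There $G^\top d\ge0$ because $M_0\subseteq E_d$, and $G^\top d\le0$ because $\operatorname{cl}U_d$ misses $U_{-d}$. By genericity and analyticity, the cell containing $M_0$ must be open, so (C1) applies at the points of $M_0$.

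- At a point of quadratic type, $M_0$ lies locally in the zero set of $(Qy+Ax+c)^\top d$. This affine function is not identically zero, since $M_0\subseteq\operatorname{cl}U_d$.
- At a point of wave type, locally $U_d=s^{-1}(I)$ with $I\subseteq\mathbb R$ open. Then $s$ maps $M_0$ locally into $\partial I$, which contains no interval. So $M_0$ lies locally in a level set of $s$.

This proves the claim.

The number of cells of $\partial\widehat E_d$ is bounded independently of $d$. So a bounded number of hyperplanes contain all of $\partial\widehat E_d$ except a set of dimension at most $N-2$. That set disconnects none of the chambers into which the hyperplanes cut $\Omega$. Being the closure of its interior, $\widehat E_d$ is therefore a union of closed chambers. Consequently $\widehat E_d\cap P$ is a union of polytopes whose number, and whose numbers of vertices, are bounded independently of the generic direction $d$.

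*Step 2: arbitrary directions.* Given $d\neq0$, choose simplices $\Delta_j\subset\mathbb R^n$ with generic vertices that contain $d$ in their interiors and shrink to $d$. Let $X_j$ be the union of the sets $\widehat E_v$ over the vertices $v$ of $\Delta_j$. We claim that

$$E_d\setminus Z\subseteq X_j.\tag{6}$$

Let $z\notin X_j\cup Z$. Each $U_v$ is dense near $z$. By (5), $f$ is nonincreasing near $z$ along each vertex of $\Delta_j$, and hence along each vector in $\Delta_j$. Take $e\in D(z)$ and $\delta>0$ with $d-\delta e\in\Delta_j$. For small $t>0$,

$$f(z+td)\le f(z+t\delta e)<f(z).$$

Thus $z\notin E_d$, which proves (6).

By the bounds of Step 1, we may pass to a subsequence along which the vertices of the polytopes forming $X_j\cap P$ converge. Then $X_j\cap P$ converges to a finite union of polytopes $X$, possibly empty. Since $\{(z,v):z\in E_v\}$ is closed, $X\subseteq E_d$. With (6) and $Z\subseteq E_d$ we obtain $E_d\cap P=X\cup(Z\cap P)$. By (C3) this is a finite union of polytopes.

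(c) Now $Z$ has at most one point in each fibre, so $\dim Z\le m\le N-2$. The case $M_0\subseteq Z$ of Step 1 cannot occur. Moreover, if $z\in Z$, then $z+td\in E_d\setminus Z$ for small $t>0$. Since $X_j$ is closed, (6) gives $E_d\subseteq X_j$, and so $E_d\cap P=X$. Thus (C1) and (C2) imply (P1) without the use of (C3). Part (a) completes the proof. □

The first example shows that objectives of wave type give followers whose optimality conditions are nonlinear but which always admit an enlarged polyhedron.

*Example 1* Let $u,v$ be affine functions of $(x,y)$ with independent $y$-gradients, and let $\alpha,\beta>0$. Consider

$$u^4+v^4,\qquad-\alpha\log u-\beta\log v,\qquad u\log(u/v)+c^\top y,$$

the last two on $\{u,v>0\}$. These functions are convex and smooth, and the direction of $g$ depends only on the direction of $(u,v)$. The set $Z$ is empty or is the intersection of $\Omega$ with an affine subspace. By Theorem 4 all three satisfy (P1).

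Such functions can depend on any number of variables. For $n\ge3$ and $y_2,\dots,y_n>0$, let

$$f(y)=y_1+\max_{s>0}\,(y_2s-y_3s^2-\dots-y_ns^{n-1}).$$

The maximizer $s(y)$ is smooth, and its level sets lie in hyperplanes. The gradient is $(1,s,-s^2,\dots,-s^{n-1})$. So this convex function satisfies (P1), and its gradients span $\mathbb R^n$.

*Example 2* Let $n=3$ and $0<|c|<1$. The convex functions $\sum_iy_i^4$, $-\sum_i\log y_i$ and $|y|+c^\top y$ satisfy neither (P2) nor (P3). Indeed, $\{g^\top d=0\}$ is curved for $d=(1,1,1)$, $(1,1,-1)$ and $c$, respectively, so Lemma 2 applies. All positive level sets of the third function are ellipsoids. Hence the properties cannot be read off the level sets one at a time.

## 6 Bilevel problems with a unique lower level solution

A function on $\mathbb R^N$ is *piecewise quadratic* if $\mathbb R^N$ is a finite union of closed polyhedra on each of which the function is a polynomial of degree at most two. Such a function is continuous. We now show that, with unique responses and $n\geq 3$, the local forms of Theorem 4 fit together into one such function.

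**Lemma 3** *Let $\alpha,\beta$ be affine maps from an affine space to a vector space, with $\alpha\wedge\beta=0$ on an open set. If the values of $\alpha$ span at least two dimensions, then $\beta=t\alpha$ for a constant $t$.*

*Proof* The identity $\alpha\wedge\beta=0$ is polynomial, so it holds everywhere. Write $\beta(z)=t(z)\alpha(z)$ where $\alpha(z)\ne0$, and fix such a $z$. For a dense set of $z'$, the vectors $\alpha(z)$ and $\alpha(z')$ are independent. The identity at $(z+z')/2$ then gives $t(z')=t(z)$. □

**Theorem 5** *Let $n\ge3$, and let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be tame, continuous and strictly quasiconvex in $y$. Then each of (P1), (P2) and (P3) holds if and only if $f$ is equivalent to a piecewise quadratic function.*

*Proof* Suppose that $f$ is equivalent to a piecewise quadratic $\Psi$. Then $\Psi$ is tame and strictly quasiconvex. Outside finitely many hyperplanes it is smooth with $\nabla_y\Psi\ne0$, so it is of quadratic type and has no kinks there. Theorem 4(c) gives all three properties for $\Psi$, and hence for $f$.

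Conversely, assume one of the properties. Then (C1) and (C2) hold, and $\dim Z\le N-3$. We use repeatedly that $f$ is not constant on any segment $[z,z+e]$ with $e\ne0$.

*Step 1: all pieces are quadratic.* Suppose $f$ is of wave type at $z$. Since $n\ge3$, some $e\neq0$ is orthogonal to $\nu(s(z))$ and parallel to the level set of $s$ through $z$. Then $f$ is constant on a short segment in direction $e$, which is impossible.

Take a cell decomposition compatible with $Z$, the set of kinks and the exceptional set in (C1). At each point of an open cell, $g$ is locally a positive multiple of an affine map $\gamma=Qy+Ax+c$ with $Q$ symmetric. The values of $\gamma$ span $\mathbb R^n$, and $Q\ne0$, since otherwise $f$ would be constant on a segment. In particular, the zero set of $\gamma$ is empty or has codimension at least three. It lies in a hyperplane whose equation involves $y$.

By Lemma 3 and connectedness, one map $\gamma_C$ serves on the whole of an open cell $C$. The openness of $\{(z,d):d\in D(z)\}$ gives $\gamma_C(z)^\top d\le0$ for $z\in\operatorname{cl}C$ and $d\in D(z)$. As $D(z)$ is open,

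$$z\in\operatorname{cl}C,\quad\gamma_C(z)\ne0,\quad d\in D(z)\quad\Longrightarrow\quad\gamma_C(z)^\top d<0.\tag{7}$$

*Step 2: the pieces are polyhedral.* Let $M$ be an $(N-1)$-dimensional cell that lies in no hyperplane. By (C2), $D(z)$ is a half-space on $M$. Suppose that open cells $C$ and $C'$ both adjoin an open piece of $M$. By (7), $\gamma_C\wedge\gamma_{C'}=0$ on that piece.

Each nonzero component of $\gamma_C\wedge\gamma_{C'}$ is thus a polynomial of degree at most two vanishing on a curved hypersurface, so it is irreducible. Two irreducible polynomials that vanish on a common hypersurface are proportional. Hence $\gamma_C\wedge\gamma_{C'}=\rho(z)\sigma$, with $\rho$ a polynomial and $\sigma$ a constant bivector. If this product were not identically zero, then $\gamma_C\wedge\sigma=0$ would confine the values of $\gamma_C$ to a plane. So it vanishes. By Lemma 3 and (7), $\gamma_{C'}$ is a positive multiple of $\gamma_C$.

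Let $\mathcal H$ be a finite arrangement of hyperplanes containing all the other $(N-1)$-dimensional cells. Include in it, for each $C$, a hyperplane involving $y$ that contains the zeros of $\gamma_C$.

From a chamber of $\mathcal H$ remove the closures of the cells of dimension at most $N-2$ and of the frontiers of the $(N-1)$-dimensional cells. What remains is connected, and within it one passes between open cells only across curved cells $M$ as above. So all open cells meeting the chamber carry the same affine map, up to a positive factor. From now on $C$ denotes a chamber and $\gamma_C$ this map. Property (7) remains valid.

*Step 3: matching across a wall.* Let $W$ be a relatively open facet shared by chambers $C$ and $C'$. Let $L_W$ be the space of those $e\in\mathbb R^n$ for which $(0,e)$ is parallel to $W$. Then $\dim L_W\ge n-1\ge2$. We regard vectors as linear forms and restrict them to $L_W$.

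On a dense open subset of $W$, the restriction $f|_W$ is analytic with nonzero derivative along $L_W$, and $\gamma_C,\gamma_{C'}$ are nonzero. There $D(z)\cap L_W$ is a half-space of $L_W$. By (7), both $\gamma_C(z)|_{L_W}$ and $\gamma_{C'}(z)|_{L_W}$ are positive multiples of that derivative. As $z$ varies, these forms span at least two dimensions, since otherwise $f$ would be constant on a segment in $W$. Lemma 3 gives a constant $t_{CC'}>0$ with

$$\gamma_{C'}(z)|_{L_W}=t_{CC'}\,\gamma_C(z)|_{L_W}\qquad(z\in\operatorname{aff}W).\tag{8}$$

*Step 4: a common scale.* Let $F$ be a relatively open face of $\mathcal H$ of codimension two, adjoining a chamber $C$. Define $L_F$ as above, so that $\dim L_F\ge n-2\ge1$.

By Step 1, $\gamma_C\neq0$ on an open part of $F$. If $\gamma_C|_{L_F}$ vanished identically on $F$, then by (7) no vector of $L_F$ would be a descent direction on that part, and $f$ would be constant on a segment. So $\gamma_C|_{L_F}$ does not vanish identically on $F$. Applying (8) to the walls around $F$ shows that the product of the factors $t_{CC'}$ around $F$ equals one.

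The complement of the faces of codimension at least three is simply connected. Hence the product equals one along every closed sequence of adjacent chambers. We may therefore rescale the maps $\gamma_C$ by positive constants so that all $t_{CC'}=1$.

*Step 5: integration.* Let $\gamma=\gamma_C$ on each chamber $C$, and let $H$ be the union of those hyperplanes of $\mathcal H$ that involve $y$. On walls in the other hyperplanes $L_W=\mathbb R^n$. So by (8), $\gamma$ extends continuously to $\mathbb R^N\setminus H$, and it has no zero there. We have

$$D(z)=\{d:\gamma(z)^\top d<0\}\qquad(z\notin H).\tag{9}$$

One inclusion is (7). For the other, if $\gamma(z)^\top d<0$, then $U_d$ is dense near $z$. By (5) and strict quasiconvexity, $d\in D(z)$.

Each $\gamma_C$ is curl-free in $y$. By (8), the jump of $\gamma$ across a wall is a multiple of the $y$-part of the wall's normal. Hence $\partial\gamma_i/\partial y_j=\partial\gamma_j/\partial y_i$ as distributions on $\mathbb R^N$. The map $x\mapsto\gamma(x,\cdot)$ is continuous into $L^1_{\rm loc}$, so the same identities hold for each fixed $x$. Thus $\gamma(x,\cdot)$ is the gradient of a locally Lipschitz function $\Psi(x,\cdot)$ with $\Psi(x,0)=0$, which is $C^1$ off $H$.

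Rotate the $y$-coordinates so that no axis is parallel to a hyperplane in $H$. Then

$$\Psi(x,y)=\sum_{j=1}^n\int_0^{y_j}\gamma_j(x,y_1,\dots,y_{j-1},t,0,\dots,0)\,dt.$$

Each line of integration meets $H$ at finitely many values of $t$, which are affine functions of $(x,y)$. By dominated convergence, $\Psi$ is continuous. Subdivide $\mathbb R^N$ by $\mathcal H$ and by the order of these values, $0$ and $y_j$. On each full-dimensional part, $\Psi$ is a sum of integrals of affine functions between affine limits. Hence $\Psi$ is piecewise quadratic.

*Step 6: equivalence.* Fix $x$. Let $t$ be a value of $f(x,\cdot)$ above its infimum, and let $\Lambda$ be the corresponding level set. By strict quasiconvexity, $\Lambda$ is the boundary of a closed convex set with nonempty interior, and it contains no segment. So $\Lambda$ is connected and $\Lambda\setminus H$ is dense in it.

By (9), $\Lambda\setminus H$ is a $C^1$ hypersurface with normal $\gamma$. Thus $\Psi(x,\cdot)$ is constant on each of its components, and by tameness there are finitely many. By continuity and connectedness, $\Psi(x,\cdot)$ is constant on $\Lambda$. Hence $\Psi(x,\cdot)=\psi\circ f(x,\cdot)$ for some function $\psi$.

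On a short segment through a point of $\Lambda\setminus H$ in the direction $\gamma$, both $f$ and $\Psi$ increase strictly. So $\psi$ is strictly increasing near every value above the infimum, and therefore on the interval of all such values. Continuity of $\Psi$ extends this to the minimum value, if there is one. Thus $f$ is equivalent to $\Psi$. □

For analytic objectives, the class treated in [5, Sect. 4] turns out to be the only one.

**Corollary 1** *Under the assumptions of Theorem 5, suppose that $f$ is real analytic, for instance a polynomial. Then each of (P1), (P2) and (P3) holds if and only if $f$ is equivalent to $\frac12y^\top Qy+(Ax+c)^\top y$ with $Q$ positive semidefinite.*

*Proof* Sufficiency follows from Theorem 5. For necessity, the identity $g\wedge\gamma_C=0$ extends analytically from $C$ to $\mathbb R^N$. By Lemma 3 all the maps $\gamma_C$ are proportional, and after Step 4 they are equal. So $\Psi$ has the stated form. It is quasiconvex on every line in the follower's space, so $Q$ is positive semidefinite. □

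Theorem 5 fails for $n=2$. The function $y_1^4+y_2^4$ satisfies (P1) by Example 1, but its level curves contain no arc of a conic. The next example shows that tameness is needed too.

*Example 3* Let $m=0$ and $n=3$. Let $\beta\ne0$ be a $C^1$ piecewise quadratic function supported in the unit ball, such as a rescaled box spline with five directions in general position [4]. Put $p_j=(1+j^{-1},j^{-2},j^{-3})$ and

$$f(y)=\tfrac12|y|^2+\varepsilon\sum_{j\ge10}4^{-j}\beta\bigl(2^j(y-p_j)\bigr).$$

The terms of the sum are supported in disjoint balls of radii $2^{-j}$. For small $\varepsilon>0$, the function $f$ is $C^1$ and strongly convex.

Every nonzero affine function $\ell$ satisfies $|\ell(p_j)|\ge c_\ell\,j^{-3}$ for large $j$, with $c_\ell>0$. On the $j$th ball, $\nabla f=p_j+O(2^{-j})$. So for each $d\ne0$, only finitely many terms affect the sign of $\nabla f^\top d$. Hence $E_d$ is locally polyhedral, and (P1) holds by Theorem 3.

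Suppose that $f$ were equivalent to a piecewise quadratic $\Psi$. Each hyperplane meets only finitely many of the balls, so one ball lies in the interior of a piece of $\Psi$. Just outside that ball $\nabla\Psi\wedge y=0$, so by Lemma 3 the function $\Psi$ is radial on the piece. Then $f$ is radial on a neighborhood of the ball and equals $\frac12|y|^2$ there. This contradicts $\beta\ne0$.

## 7 Conclusions

We have studied which lower level objectives give an extreme point property on every constraint polytope, with any number of upper level variables in the constraints. Among continuous objectives, the original polytope suffices only for those equivalent to a fixed linear function. Among tame continuous semistrictly quasiconvex objectives, an enlarged polyhedron always exists exactly under (C1)–(C3). So it exists for some non-quadratic convex followers, although their Karush-Kuhn-Tucker conditions are nonlinear.

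If such an objective is defined on the whole space, and the follower has at least three variables and responds uniquely, only the orders induced by piecewise quadratic functions remain. For any other objective in that class, some instance has no finite set of candidate solutions valid for all linear leaders, and some instance has no exact mixed-integer convex formulation.

For followers that are not semistrictly quasiconvex we have proved only necessary conditions for an enlarged polyhedron, in Theorem 2. We have not bounded the size of the enlarged polyhedra. Objectives of wave type are related to Gorman's preferences with linear Engel curves [9], and compact formulations for them would bring these followers within reach of the enumerative methods of linear bilevel programming [7].
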